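\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\tPsi}{\widetilde{\Psi}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\slasso}{\widehat{s}^{\,\mathrm{Lasso}}_{\lambda}}

\title{A short proof of the $l_1$-oracle inequality for the Lasso\\ in high-dimensional mixture of experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $l_1$-oracle inequality of Nguyen, Nguyen, Chamroukhi and McLachlan for the Lasso in softmax-gated Gaussian mixture of experts (SGMoE) models. We give an elementary and self-contained proof, under the same assumptions, for the same range of the regularization parameter, and with a slightly smaller remainder. The main observation is that the log-likelihood satisfies a one-sided Lipschitz bound whose defect is, on average, a small fraction of the Kullback--Leibler loss. One comparison of expectations then reduces the problem to linear sums of random signs. The proof uses no model selection, covering numbers, chaining, concentration of suprema or truncation of the sample.
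\end{abstract}

\section{Introduction}

\subsection{Mixture of experts}

A mixture of experts \citep{jacobs} describes the law of a response as a mixture in which both the weights and the components vary with the predictors. In an SGMoE model the weights are a softmax of affine functions, and the components are Gaussian with affine means. When predictors outnumber observations, a natural estimator is the Lasso \citep{tibshirani}, which penalizes the likelihood by the $l_1$-norm of the slopes. \citet[Theorem~1]{nguyen} bound its Kullback--Leibler (KL) risk for every sample size, assuming only that the parameters are bounded. This paper gives a short proof of their theorem.

\subsection{Related literature}

For mixtures of regressions, \citet{stadler} obtained oracle inequalities under margin and restricted eigenvalue conditions. \citet{meynet} and \citet{devijver} obtained $l_1$-oracle inequalities without such conditions, by treating the Lasso as a choice among $l_1$-balls \citep{massartmeynet}. \citet{nguyen} follow this route, and theirs is the only earlier argument for the theorem that we know of.

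Our approach descends from the contraction principle \citep{ledoux}. Multivariate versions were applied to the Lasso by \citet{chi} and by \citet{vandegeer}, who covers mixtures of regressions using generic chaining and peeling. \citet{maurer}, extending an argument of \citet{meir}, gave an elementary proof of vector contraction. \citet{pham} apply his inequality to $l_1$-penalized Gaussian location mixtures with known covariance. Carrying a negative term through symmetrization and contraction is also a known device; see \citet{lecue} and \citet{liang}.

\subsection{Main contributions}

\begin{enumerate}
\item We prove a one-sided Lipschitz bound for the SGMoE log-likelihood whose constant in the means depends neither on the response nor on the largest admissible variance (Lemma~\ref{lem_lipschitz}). This is the new step.
\item We combine it with a one-sided form of Maurer's argument (Lemma~\ref{lem_comparison}) to prove the full theorem, with its explicit constants.
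\end{enumerate}

\noindent{\bf Notations.} We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. For matrices and tuples they are taken over all entries, so $|\cdot|$ is the Frobenius norm of a matrix. The order on symmetric matrices is $\preceq$, and $\cN(\cdot;\mu,\Sigma)$ is the Gaussian density. A \emph{sign vector} has independent entries, each uniform on $\{-1,1\}$.

\smallskip
\noindent{\bf Paper organization.} Section~\ref{sec_setup} fixes the model and the estimator. Section~\ref{sec_main} states the theorem and derives it from three lemmas, and Section~\ref{sec_conclusions} concludes. The lemmas are proved in Appendix~\ref{sec_lemmas}.

\section{Problem setup}\label{sec_setup}

\subsection{High-dimensional SGMoE models}

The design points $x_1,\dots,x_n$ are fixed and lie in a set $\cX\subseteq[0,1]^p$; \citet{nguyen} take the whole cube. For $\psi=(\gamma_{k0},\gamma_k,\beta_{k0},\beta_k,\Sigma_k)_{k\in[K]}$, put
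\[
w_k(x)=\gamma_{k0}+\gamma_k^\top x,\qquad \mu_k(x)=\beta_{k0}+\beta_kx\in\R^q,\qquad \Omega_k=\Sigma_k^{-1},
\]
\[
s_\psi(y|x)=\sum_{k=1}^K g_k(x)\,\cN(y;\mu_k(x),\Sigma_k),\qquad g_k(x)=\frac{e^{w_k(x)}}{\sum_{l=1}^K e^{w_l(x)}}.
\]
Given positive constants $A_\gamma,A_\beta,a_\Sigma,A_\Sigma$, let $\tPsi$ be the set of $\psi$ such that, for all $k\in[K]$, $z\in[q]$ and $x\in\cX$,
\begin{equation}\label{eq_bounded}
|\gamma_{k0}|+|\gamma_k^\top x|\le A_\gamma,\qquad
|[\beta_{k0}]_z|+|[\beta_kx]_z|\le A_\beta,\qquad
a_\Sigma I\preceq\Omega_k\preceq A_\Sigma I.
\end{equation}
In particular, $|\mu_k(x)|\le\sqrt q A_\beta$ and $g_k(x)\le A_G:=e^{2A_\gamma}/K$. The responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $s_0(\cdot|x_i)$, where $s_0=s_{\psi_0}$ for some $\psi_0\in\tPsi$.

\subsection{Loss and estimator}

{\bf Average KL divergence.} With $\kl(f,g)=\int f\ln(f/g)$, the loss is
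\[
\kl_n(s_0,s)=\frac1n\sum_{i=1}^n\kl\big(s_0(\cdot|x_i),s(\cdot|x_i)\big).
\]

\noindent{\bf Lasso estimator.} Let $J(\psi)=\sum_{k,j}|\gamma_{kj}|+\sum_{k,z,j}|[\beta_k]_{z,j}|$, where $j$ runs over $[p]$. Intercepts and covariances are not penalized. The estimator is $\slasso=s_{\hpsi}$, where $\hpsi$ is a measurable minimizer over $\tPsi$ of
\begin{equation}\label{eq_lasso}
-\frac1n\sum_{i=1}^n\ln s_\psi(Y_i|x_i)+\lambda J(\psi).
\end{equation}

\section{Main result}\label{sec_main}

With $R=A_\gamma+qA_\beta+q^{3/2}/a_\Sigma$, the constants of \citet{nguyen} are
\begin{align*}
B_{0n}&=\max(A_\Sigma,1+KA_G)\left[1+2q^{3/2}A_\Sigma\left(5A_\beta^2+4A_\Sigma\ln n\right)\right],\\
H_{s_0}&=\max\left\{0,\ln\left[(4\pi)^{-q/2}A_\Sigma^{q/2}\right]\right\},\\
C_{1n}&=\sqrt{2qA_\gamma}\left(\frac{e^{q/2-1}\pi^{q/2}}{A_\Sigma^{q/2}}+H_{s_0}\right)+302\,qKB_{0n}(1+R^2).
\end{align*}

\begin{theorem}[$l_1$-oracle inequality; \citealp{nguyen}]\label{thm_main}
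In the setting of Section~\ref{sec_setup}, let $\kappa\ge148$ and
\begin{equation}\label{eq_lambda}
\lambda\ge\kappa\frac{KB_{0n}}{\sqrt n}\left(q\ln n\sqrt{\ln(2p+1)}+1\right).
\end{equation}
Then
\begin{equation}\label{eq_oracle}
\E\left[\kl_n(s_0,\slasso)\right]\le\frac{\kappa+1}{\kappa}\inf_{\psi\in\tPsi}\big[\kl_n(s_0,s_\psi)+\lambda J(\psi)\big]+\lambda+\sqrt{\frac Kn}\,C_{1n}.
\end{equation}
\end{theorem}

\noindent{\bf Remark.} We prove \eqref{eq_oracle} with its last term replaced by $300W$, where
\[
W=qKB_{0n}(1+R^2)/\sqrt n .
\]
This is stronger, because $\sqrt{K/n}\,C_{1n}\ge302\sqrt K\,W$.

\subsection{Discussion of the main difficulty}

Condition \eqref{eq_lambda} does not involve $a_\Sigma$, although the responses can be of size $a_\Sigma^{-1/2}$. The gradient of a Gaussian log-density in its mean is $\Omega_k(y-\mu_k)$. Contraction with the ordinary Lipschitz constant therefore leads to a threshold for $\lambda$ that grows as $a_\Sigma\to0$, and does not give the theorem.

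However, this gradient is large only at points $y$ that are unlikely under the \emph{candidate} expert. If such points matter under $s_0$, then the candidate has a large KL loss. We can thus cap the Lipschitz constant and charge the excess to a fraction $1/(\kappa+1)$ of the loss. This produces exactly the factor $(\kappa+1)/\kappa$ in \eqref{eq_oracle}. The cap is in the spirit of the loss of \citet{huber}, and the charge is the change of measure inequality of \citet{donsker}.

\subsection{Comparison with the original proof}

\citet{nguyen} first prove a model selection theorem for $l_1$-balls. On the event that all responses are small, they bound the packing numbers of each ball, apply symmetrization, chaining and concentration, take a union bound over pairs of balls, and integrate the resulting tail. A separate argument treats the complementary event. Of these steps, only symmetrization remains here.

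Their bound on the probability of the complementary event also uses $\Sigma_k\preceq A_\Sigma I$, whereas \eqref{eq_bounded} gives only $\Sigma_k\preceq a_\Sigma^{-1}I$. The proof below does not need this extra relation. Beyond calculus and Gaussian moments, it uses the inequalities of Jensen and H\"older, and the bound of \citet{hoeffding}: for a sign vector $\epsilon$, $b\in[-1,1]^n$ and $\tau>0$,
\begin{equation}\label{eq_hoeffding}
\mathbb P\left(|\langle\epsilon,b\rangle|>n\tau\right)\le2e^{-n\tau^2/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm_main}}

{\bf Proof outline.} Lemma~\ref{lem_lipschitz} bounds the increments of the log-likelihood. Lemma~\ref{lem_comparison} uses this to replace the empirical process by one that is linear in $(w_k,\mu_k,\Omega_k)$, leaving the penalty in place. Lemma~\ref{lem_affine} shows that the penalty then absorbs the slopes. Throughout, let
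\[
\theta=\kappa+1,\qquad t=2\theta\sqrt{qA_\Sigma}\,A_\beta+\sqrt{q+\ln n},\qquad V(y)=\frac{q}{2a_\Sigma}+|y|^2+qA_\beta^2,
\]
and for $i\in[n]$ let
\begin{equation}\label{eq_Fu}
F_i(\psi,y)=\ln\frac{s_\psi(y|x_i)}{s_0(y|x_i)},\qquad
u_i(\psi,y)=\Big(2w_k(x_i),\ 2t\sqrt{A_\Sigma}\,\mu_k(x_i),\ V(y)\,\Omega_k\Big)_{k\in[K]}.
\end{equation}
Call a function on $\tPsi\times\R^q$ \emph{regular} if it is continuous and its norm is at most a constant times $1+|y|^2$, uniformly in $\psi$. For such functions, all suprema below are measurable and integrable. Clearly $u_i$ is regular. So is $F_i$: by \eqref{eq_bounded}, every expert density, and hence every mixture of them, lies between $(a_\Sigma/2\pi)^{q/2}e^{-A_\Sigma(|y|^2+qA_\beta^2)}$ and $(A_\Sigma/2\pi)^{q/2}$. Since $\ln(A_\Sigma/a_\Sigma)\le A_\Sigma/a_\Sigma$, this gives
\begin{equation}\label{eq_envelope}
|F_i(\psi,y)|\le A_\Sigma V(y).
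\end{equation}

\begin{lemma}[One-sided Lipschitz bound]\label{lem_lipschitz}
For each $i\in[n]$ there is a regular function $G_i$ such that, for all $\psi,\psi'\in\tPsi$ and $y\in\R^q$,
\begin{align}
F_i(\psi',y)-G_i(\psi,y)&\le\sqrt3\,|u_i(\psi',y)-u_i(\psi,y)|,\label{eq_lipschitz}\\
-\E\, G_i(\psi,Y_i)&\ge\frac\kappa\theta\kl\big(s_0(\cdot|x_i),s_\psi(\cdot|x_i)\big)-\frac1{\theta n}.\label{eq_defect}
\end{align}
\end{lemma}

\begin{lemma}[Comparison]\label{lem_comparison}
Let $F_i,G_i,u_i$ be regular functions satisfying \eqref{eq_lipschitz}, and put
\[
Z=\sup_{\psi\in\tPsi}\Big\{\frac1n\sum_{i=1}^n\big[F_i(\psi,Y_i)-\E\, G_i(\psi,Y_i)\big]-\lambda J(\psi)\Big\}.
\]
If $\epsilon_1,\dots,\epsilon_n$ are sign vectors, independent of each other and of the responses, then
\begin{equation}\label{eq_comparison}
\E Z\le\E\sup_{\psi\in\tPsi}\Big\{\frac6n\sum_{i=1}^n\langle\epsilon_i,u_i(\psi,Y_i)\rangle-\lambda J(\psi)\Big\}.
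\end{equation}
\end{lemma}

\begin{lemma}[One affine function]\label{lem_affine}
Let $A,L,\lambda>0$ with $n\lambda^2\ge L^2(2\ln(2p)+\ln n)$, and let $(\sigma_i)_{i\in[n]}$ be a sign vector. Then
\[
\E\sup_{a_0,a}\Big\{\frac Ln\sum_{i=1}^n\sigma_i(a_0+a^\top x_i)-\lambda\|a\|_1\Big\}\le\frac{2LA}{\sqrt n},
\]
where $(a_0,a)\in\R\times\R^p$ is subject to $|a_0|\le A$ and $\max_i|a^\top x_i|\le A$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm_main}.} Write $B=B_{0n}$. Since $KA_G\ge1$, we have $B\ge\max(2,\,A_\Sigma,\,20q^{3/2}A_\Sigma A_\beta^2)$.

\smallskip
\noindent{\bf Step 1: small samples.} Generate $Y_i$ from a random expert and a standard Gaussian vector $\xi$ in $\R^q$. Then $|Y_i|^2\le2qA_\beta^2+2|\xi|^2/a_\Sigma$. As $\E|\xi|^4\le3q^2$ and $\frac12+2\sqrt3<4$,
\begin{equation}\label{eq_v}
\big(\E V(Y_i)^2\big)^{1/2}\le v:=4q\big(A_\beta^2+a_\Sigma^{-1}\big),
\qquad
\sqrt qA_\Sigma v\le\frac B5+4BR\le3B(1+R^2).
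\end{equation}
By \eqref{eq_envelope}, every $\psi\in\tPsi$ satisfies $\kl_n(s_0,s_\psi)\le A_\Sigma v\le3\sqrt n\,W$. This proves the claim when $n\le10^4$. From now on $n>10^4$, so that $N:=\ln n\ge9$.

\smallskip
\noindent{\bf Step 2: the basic inequality.} Take $G_i$ from Lemma~\ref{lem_lipschitz}, and fix $\psi\in\tPsi$. Inequality \eqref{eq_defect} and the definition of $Z$ apply to every parameter value, in particular to $\hpsi$. As $\hpsi$ minimizes \eqref{eq_lasso},
\[
\frac\kappa\theta\kl_n(s_0,s_{\hpsi})-\frac1{\theta n}
\le Z-\frac1n\sum_{i=1}^nF_i(\hpsi,Y_i)+\lambda J(\hpsi)
\le Z-\frac1n\sum_{i=1}^nF_i(\psi,Y_i)+\lambda J(\psi).
\]
Take expectations and then the infimum over $\psi$. Since $\theta/\kappa\le2$ and $1/(\kappa n)\le W$,
\begin{equation}\label{eq_basic}
\E\big[\kl_n(s_0,s_{\hpsi})\big]\le\frac\theta\kappa\inf_{\psi\in\tPsi}\big[\kl_n(s_0,s_\psi)+\lambda J(\psi)\big]+2(\E Z)_++W.
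\end{equation}

\smallskip
\noindent{\bf Step 3: the size of $\lambda$.} In \eqref{eq_comparison}, each $w_k$ has weight $12$, and each coordinate of $\mu_k$ has weight $L_\mu=12t\sqrt{A_\Sigma}$. Put $c=(A_\Sigma+qA_\Sigma A_\beta^2)^{1/2}$. Then
\[
B\ge2+20qA_\Sigma A_\beta^2+144A_\Sigma^2\ge1+20c^2\ge8c.
\]
Using $t\le2\theta c+\sqrt{2qN}$, $\sqrt{qN}\ge3$ and $\kappa\ge148$, we get
\[
\max(1,\sqrt qA_\beta)\,L_\mu\le12tc\le24\theta c^2+12c\sqrt{2qN}\le(0.4\,\theta+3)B\sqrt{qN}\le\Lambda:=\frac\kappa2B\sqrt{qN}.
\]
Also $12\le\Lambda$, and \eqref{eq_lambda} gives $\sqrt n\,\lambda\ge2K\Lambda\sqrt{qN\ln(2p+1)}$. Since $\ln(2p+1)\ge1$, it follows that
\begin{equation}\label{eq_check}
n\lambda^2\ge\max(12,L_\mu)^2\,(2\ln(2p)+N),\qquad
\frac{2KqL_\mu A_\beta}{\sqrt n}\le\frac{2K\sqrt q\,\Lambda}{\sqrt n}\le\frac\lambda3.
\end{equation}

\smallskip
\noindent{\bf Step 4: the linear process.} The expression in braces in \eqref{eq_comparison} is a sum over the $K$ functions $w_k$, the $Kq$ coordinates of the $\mu_k$, and the $K$ matrices $\Omega_k$. We bound the supremum of each term separately. Each affine function comes with its own part of $\lambda J$, and Lemma~\ref{lem_affine} applies to it by \eqref{eq_bounded} and \eqref{eq_check}.

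For $\Omega_k$, let $\epsilon_{ik}$ be the corresponding $q\times q$ block of $\epsilon_i$. We have $|\Omega_k|\le\sqrt qA_\Sigma$ and $\E|\sum_iV(Y_i)\epsilon_{ik}|^2\le nq^2v^2$. By the Cauchy--Schwarz inequality, this term contributes at most $6q^{3/2}A_\Sigma v/\sqrt n$. Hence, by \eqref{eq_v} and \eqref{eq_check},
\[
\E Z\le\frac{24KA_\gamma}{\sqrt n}+\frac{2KqL_\mu A_\beta}{\sqrt n}+\frac{6Kq^{3/2}A_\Sigma v}{\sqrt n}\le6W+\frac\lambda3+18W.
\]
The last two terms of \eqref{eq_basic} therefore sum to at most $\lambda+49W$. \qed

\section{Conclusions}\label{sec_conclusions}

The $l_1$-oracle inequality for SGMoE models follows from a pointwise bound on the log-likelihood and one comparison of expectations. Keeping the penalty inside the supremum makes the family of $l_1$-balls unnecessary. Measuring large residuals under the candidate density removes the truncation event, and explains why the threshold for $\lambda$ need not depend on the largest admissible variance.

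\appendix

\section{Proofs of technical lemmas}\label{sec_lemmas}

\subsection{Proof of Lemma~\ref{lem_lipschitz}}

We fix $i$, drop $i$ and $x_i$ from the notation, and mark with a prime the quantities attached to $\psi'$. Put
\[
f_k=g_k\,\cN(y;\mu_k,\Sigma_k),\qquad r_k=|\Omega_k^{1/2}(y-\mu_k)|,\qquad H_k=t\,(r_k-2t)_+,
\]
so that $s_\psi=\sum_kf_k$. Define
\[
G=F+h,\qquad h(\psi,y)=\frac1\theta\ln\sum_{k=1}^K\frac{f_k}{s_\psi}\,e^{H_k}.
\]
Since $0\le h\le t\sqrt{A_\Sigma}(|y|+\sqrt qA_\beta)$, the function $G$ is regular.

\smallskip
\noindent{\bf Proof of \eqref{eq_lipschitz}.} We pass from $\ln f_k$ to $\ln f_k'$ in three moves.
\begin{enumerate}
\item Changing the gate adds $\ln g_k'-\ln g_k\le2\max_l|w_l'-w_l|$.
\item Let $d=|\Omega_k^{1/2}(\mu_k'-\mu_k)|$, so that $d\le\sqrt{A_\Sigma}\,|\mu_k'-\mu_k|\le t/\theta$. Expanding the square shows that changing the mean, with $\Omega_k$ fixed, adds at most
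\[
r_kd\le2td+(r_k-2t)_+\,d\le2t\sqrt{A_\Sigma}\,|\mu_k'-\mu_k|+H_k/\theta.
\]
\item The gradient of $\Omega\mapsto\ln\cN(y;\mu_k',\Omega^{-1})$ is $\frac12[\Omega^{-1}-(y-\mu_k')(y-\mu_k')^\top]$. Its norm is at most $V(y)$ on the convex set $\{\Omega\succeq a_\Sigma I\}$. So changing the precision matrix adds at most $V(y)|\Omega_k'-\Omega_k|$.
\end{enumerate}
Let $D=\sqrt3\,|u(\psi',y)-u(\psi,y)|$. By \eqref{eq_Fu} and the Cauchy--Schwarz inequality, the three bounds sum to at most $D+H_k/\theta$. Concavity of $z\mapsto z^{1/\theta}$ now gives
\[
\frac{s_{\psi'}}{s_\psi}=\sum_k\frac{f_k}{s_\psi}\,\frac{f_k'}{f_k}\le e^D\sum_k\frac{f_k}{s_\psi}\,e^{H_k/\theta}\le e^{D+h(\psi,y)},
\]
which is \eqref{eq_lipschitz}.

\smallskip
\noindent{\bf Proof of \eqref{eq_defect}.} Under $\cN(\cdot;\mu_k,\Sigma_k)$, the variable $r_k^2$ is $\chi^2_q$, so $e^{r_k^2/4}$ has mean $2^{q/2}$. Since $t(r-2t)\le r^2/4-t^2$ for all $r$, and $t^2\ge q+\ln n$,
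\[
\int s_\psi e^{\theta h}=\sum_k\int f_ke^{H_k}\le1+2^{q/2}e^{-t^2}\le1+\frac1n.
\]
By $\ln z\le z-1$,
\[
\theta\int s_0h-\kl(s_0,s_\psi)=\int s_0\ln\frac{s_\psi e^{\theta h}}{s_0}\le\frac1n.
\]
As $\int s_0F=-\kl(s_0,s_\psi)$ and $1-1/\theta=\kappa/\theta$, this is \eqref{eq_defect}. \qed

\subsection{Proof of Lemma~\ref{lem_comparison}}

We adapt the argument of \citet{meir} and \citet{maurer}, merging it with symmetrization so that $G_i$ may differ from $F_i$.

For a sign vector $\epsilon$ and a fixed vector $b$, the sum $S=\langle\epsilon,b\rangle$ has $\E S^2=|b|^2$ and $\E S^4\le3|b|^4$. H\"older's inequality $\E S^2\le(\E|S|)^{2/3}(\E S^4)^{1/3}$ then yields Khintchine's inequality in the form
\begin{equation}\label{eq_khintchine}
|b|\le\sqrt3\,\E|\langle\epsilon,b\rangle|.
\end{equation}

Multiply \eqref{eq_comparison} by $n$. We replace the summands $F_i(\psi,Y_i)-\E\,G_i(\psi,Y_i)$ by $6\langle\epsilon_i,u_i(\psi,Y_i)\rangle$ one at a time, and show that no replacement decreases the expected supremum. To treat index $i$, condition on $(Y_j,\epsilon_j)_{j\ne i}$. The other summands and the penalty then add up to a deterministic function $Q(\psi)$, which is bounded above. Drop the index $i$, let $Y'$ be an independent copy of $Y$, and write $\Delta(y)=u(\psi,y)-u(\psi',y)$. Then
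\begin{align*}
&2\,\E\sup_\psi\big\{Q(\psi)+F(\psi,Y)-\E\, G(\psi,Y)\big\}\\
&\quad\le\E\sup_{\psi,\psi'}\big\{Q(\psi)+F(\psi,Y)-G(\psi,Y')+Q(\psi')+F(\psi',Y')-G(\psi',Y)\big\}\\
&\quad\le\E\sup_{\psi,\psi'}\big\{Q(\psi)+Q(\psi')+\sqrt3\,|\Delta(Y)|+\sqrt3\,|\Delta(Y')|\big\}\\
&\quad\le\E\sup_{\psi,\psi'}\big\{Q(\psi)+Q(\psi')+2\sqrt3\,|\Delta(Y)|\big\}\\
&\quad\le\E\sup_{\psi,\psi'}\big\{Q(\psi)+Q(\psi')+6\,|\langle\epsilon,\Delta(Y)\rangle|\big\}\\
&\quad=2\,\E\sup_\psi\big\{Q(\psi)+6\langle\epsilon,u(\psi,Y)\rangle\big\}.
\end{align*}
The first inequality is Jensen's, used once for $(Y,Y')$ and once for $(Y',Y)$. The second is \eqref{eq_lipschitz}. The third bounds the supremum of an average by the average of two suprema, which have the same law. The fourth is \eqref{eq_khintchine} followed by Jensen's inequality. For the final equality, exchanging $\psi$ and $\psi'$ shows that the absolute value can be dropped. The supremum then splits into two, and these have the same law because $\epsilon$ and $-\epsilon$ do. \qed

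\subsection{Proof of Lemma~\ref{lem_affine}}

The intercept contributes at most $LA\,\E|n^{-1}\sum_i\sigma_i|\le LA/\sqrt n$. With $U=n^{-1}\sum_i\sigma_ix_i$, the remaining part is $La^\top U-\lambda\|a\|_1$. It never exceeds $LA$, and it is nonpositive for every $a$ when $\|U\|_\infty\le\lambda/L$. By \eqref{eq_hoeffding}, applied to each of the $p$ coordinates,
\[
\mathbb P\big(\|U\|_\infty>\lambda/L\big)\le2p\,e^{-n\lambda^2/(2L^2)}\le\frac1{\sqrt n}.
\]
So this part also contributes at most $LA/\sqrt n$. \qed

\end{document}
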